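\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textbf{Part #1. #2}\par\noindent}

\title{On the Best Convergence Rate of Generalized Diversity Subsampling\\ at a Given Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Diversity Subsampling (g-DS) algorithm draws $n$ of $N$ data points without replacement, with weights $g/\hat f$, where $g$ is a target density and $\hat f$ estimates the data density $f$. \citet{shang} derives its convergence rate for fixed $n$ under a stylized model of $\hat f$, and leaves other estimators open. We find the smallest total variation error attainable by any weights whose effective sample size is asymptotically at least $N/K$, when $w=g/f$ has all moments and $E_gw\le K<\operatorname{ess\,sup}w$. For $n\ge2$ this error has order $\min\{1,n^{3/2}/N\}$, and we determine its exact constant. The lower bound allows the weights to depend on the data in any way. With $f$ known and $n=o(N)$, a corrected form of rejection control attains it. For bounded $w$ and $n\to\infty$ with $n=o(N)$, we also settle two variants. If the weights are recomputed every $\ell$ draws, the error can vanish if and only if $\ell=o(N/\sqrt n)$. If the weights are independent across points and the subsample is shuffled, the smallest error has order $(n/N)^2$, again with an explicit constant.
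\end{abstract}

\section{Introduction}
The g-DS algorithm of \citet{sam} selects from a large data set a subsample that should resemble an independent sample from a prescribed distribution. Its error comes partly from density estimation and partly from the way the points are drawn. This paper determines how much error must remain, however well the estimator is designed.

Let $X_1,\dots,X_N\in\mathbb R^q$ be i.i.d.\ copies of a random vector $X$ with probability density function (p.d.f.) $f$, and let $g$ be the target p.d.f. The simplified g-DS algorithm has two steps:
\begin{enumerate}
\item Compute an estimate $\hat f$ of $f$, and give $X_i$ the weight $\omega_i=g(X_i)/\hat f(X_i)$.
\item Draw $Z_1,\dots,Z_n$ from the data one at a time, without replacement, with probabilities proportional to the weights.
\end{enumerate}
\citet{shang} assumes that $\hat f$ has bias of order $N^{-r_1}$ and independent Gaussian errors of order $N^{-r_2}$, with $r_1,r_2>1/3$. For fixed $n\ge2$, the joint p.d.f.\ of the subsample is then found to converge at rate $N^{-\min\{r_1,2r_2,1\}}$. That paper notes that existing estimators do not satisfy its assumption, and raises the question of what other estimators achieve.

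The answer cannot be read off from the case $\hat f=f$, because the true weights are not the best ones. In that case g-DS is sampling/importance resampling \citep{rubin} without replacement, whose $N^{-1}$ error for fixed $n$ was found by \citet{skare}. They also showed that a small adjustment of the weights reduces the error of a single draw to $O(N^{-2})$. Moreover, rejection sampling is Step~2 with random weights in $\{0,1\}$, and its error is exponentially small when $g/f$ is bounded. So both bias and noise in $\hat f$ can help. Sharp bounds for selecting a single point by an unrestricted rule are given by \citet{block} and \citet{shin}. The asymptotic theory of Step~2 for given weights is developed by \citet{rosen}, \citet{gordon} and \citet{pitman}. We know of no earlier lower bound on the error of Step~2 that holds over a general class of weights.

We prove such a bound, with its exact constant, assuming about the weights only a lower bound on their effective sample size. The mechanism is that heavy points leave the data set early, so the distribution of the draws drifts. The drift is governed by the local second moment of the weights. Noise can raise this moment but cannot lower it, and the best use of noise is to level it from below. This leads to the rejection control weights of \citet{liu}; see also \citet{fearnhead}, where weights of this form minimize a squared error. The next section states the results, and the appendices contain the proofs.

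\section{Assumptions and Main Results}
Write $w=g/f$, with $w=0$ where $f=0$, and $g(\varphi)=\int\varphi g$. Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with p.d.f.\ $g$, and let $G$ be a standard normal variable with c.d.f.\ $\Phi$. All limits are taken as $N\to\infty$ with $f$ and $g$ fixed.

The full algorithm of \citet{sam} re-estimates the density from time to time, so we allow updates. A \emph{scheme with batch length $\ell$}, where $\ell\ge2$ divides $n$, makes its draws in $n/\ell$ batches. Before each batch it assigns weights $p_i\ge0$, summing to one, to the points not yet selected. These may depend in any way on the data, the earlier draws, auxiliary randomness and even $f$. It then draws $\ell$ points as in Step~2. (Whenever no weight is left, we use equal weights.) The simplified algorithm is the case $\ell=n$. The error of a scheme is
\[
\Delta_N=\TV\bigl(\text{law of }(Z_1,\dots,Z_n),\ g^{\otimes n}\bigr).
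\]
This is at most the $g^{\otimes n}$-average of the absolute pointwise relative error studied by \citet{shang}, so our lower bounds on $\Delta_N$ apply to that average too.

\begin{assumption}[Effective Sample Size]\label{a-ess}
Let $R_N$ be the largest value of $N\sum_ip_i^2$ over the batches. For a fixed constant $K$, we have $E(R_N-K)_+\to0$.
\end{assumption}

Here $1/\sum_ip_i^2$ is the effective sample size of \citet{kish}, which can be computed from the weights.

\begin{assumption}[Regularity Conditions]\label{a-reg}
The p.d.f.\ $g$ vanishes wherever $f$ does, $g(w^j)<\infty$ for all $j\ge1$, and
\[
K_0\le K<K_\infty,\qquad\text{where }K_0=g(w),\quad K_\infty=\operatorname{ess\,sup}w(Y)\le\infty .
\]
\end{assumption}

The moment condition is that of \citet{shang}. Such a $K$ exists unless $w(Y)$ is constant. For $\ell=n$, Assumption~\ref{a-ess} holds with $K=K_0$ for every estimator with $N^{-1}\sum_iE\{Np_i-w(X_i)\}^2\to0$, by the triangle inequality and the law of large numbers. It also holds with $K=K_0$ in the asymptotically unbiased case of Shang's model. There $\hat f/f\to1$ uniformly over the data outside an event of probability $o(N^{-2})$, while $R_N\le N$ always.

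Choose $c\ge0$ with $g(\max\{w,c\})=K$, taking $c=0$ if $K=K_0$, and put
\[
m=\max\{w,c\},\qquad s^2=\Var m(Y).
\]
Then $s>0$, since $K<K_\infty$. If draw $k$ is the $j$th of its batch, let $b_k=(\ell+1)/2-j$. Finally, let
\[
\theta=\frac1N\Bigl(\sum_{k=1}^nb_k^2\Bigr)^{1/2}=\frac1N\sqrt{\frac{n(\ell^2-1)}{12}} .
\]
Our constructions use indicators $J_i$, drawn independently for each point, with $P(J_i=1\mid X_i)=w(X_i)/m(X_i)$ and $0/0=0$.

\begin{theorem}[Best error of the simplified algorithm]\label{t-main}
Let Assumption~\ref{a-reg} hold, and let $\ell=n\ge2$, where $n$ is fixed or tends to infinity. Define
\[
e_N=\frac1{2N}\,E\Bigl|\sum_{k=1}^nb_k\,m(Y_k)\Bigr|\quad\text{if $n$ is fixed},\qquad
e_N=2\Phi\Bigl(\frac{s\theta}2\Bigr)-1\quad\text{if }n\to\infty .
\]
\begin{enumerate}
\item[(a)] Every scheme satisfying Assumption~\ref{a-ess} has $\Delta_N\ge(1-o(1))e_N$.
\item[(b)] If $n=o(N)$, the weights
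\begin{equation}\label{rc}
\omega_i=J_i\,m(X_i)\{1+\rho\,m(X_i)\},\qquad\rho=\frac{n+1}{2N},
\end{equation}
satisfy Assumption~\ref{a-ess} and give $\Delta_N=(1+o(1))e_N$.
\end{enumerate}
\end{theorem}

Since $e_N$ has order $\min\{1,n^{3/2}/N\}$, no estimator satisfying Assumption~\ref{a-ess} improves on the rate $N^{-1}$. Every such estimator has $\Delta_N\to1$ once $n/N^{2/3}\to\infty$.

\begin{theorem}[Best error with updated weights]\label{t-batch}
Let Assumption~\ref{a-reg} hold, $n\to\infty$ and $\theta\to\theta_*\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Every scheme with batch length $\ell$ satisfying Assumption~\ref{a-ess} has $\liminf\Delta_N\ge2\Phi(s\theta_*/2)-1$.
\item[(b)] If $w$ is bounded and $n=o(N)$, some such scheme has $\Delta_N\to2\Phi(s\theta_*/2)-1$.
\end{enumerate}
\end{theorem}

These two bounds use the order of the draws. Let $\Delta_N^{\sh}$ be the error after the subsample is put in uniformly random order. For independent weights, a smaller error remains.

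\begin{theorem}[Best error after shuffling]\label{t-sh}
Let Assumption~\ref{a-reg} hold and $2\le\ell=n=o(N)$. Consider weights $\omega_i\ge0$ such that, for each $N$, the pairs $(X_i,\omega_i)$ are i.i.d.\ and $E\omega_1^2/(E\omega_1)^2\le K+o(1)$.
\begin{enumerate}
\item[(a)] If $n$ is fixed, all such weights have $\liminf N^2\Delta_N^{\sh}>0$. If $n\to\infty$, they have
\begin{equation}\label{shbound}
\Delta_N^{\sh}\ge(1-o(1))\,\frac{s^2}{4\sqrt{2\pi e}}\Bigl(\frac nN\Bigr)^2 .
\end{equation}
\item[(b)] If $w$ is bounded, the weights $\omega_i=-J_i\log\{1-\frac{n+1}{N+1}m(X_i)\}$ belong to this class. They give $\Delta_N^{\sh}=O(n^2/N^2)$, with asymptotic equality in \eqref{shbound} if $n\to\infty$.
\end{enumerate}
\end{theorem}

Theorems~\ref{t-main} and~\ref{t-batch} are proved in Appendix~\ref{app-a}, and Theorem~\ref{t-sh} in Appendix~\ref{app-b}.

\begin{remark}
For $\hat f=f$ and $n=o(N^{2/3})$, Proposition~\ref{p-lin} gives the leading relative error $-N^{-1}\sum_kk\{w(z_k)-K_0\}$, in agreement with \citet{shang} and \citet{skare} for fixed $n$. Now $\sum k^2\sim n^3/3$, while $\sum b_k^2\sim n^3/12$. So for $n\to\infty$ with $n=o(N^{2/3})$, the best estimator with $K=K_0$ has asymptotically \emph{half} the error of the true density. The same expansion shows that shuffling the draws made with the true weights leaves the order $n^{3/2}/N$ unchanged.
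\end{remark}

\begin{remark}
The condition $K<K_\infty$ cannot be relaxed. If $K=K_\infty<\infty$, then $m\equiv K$ and \eqref{rc} is rejection sampling. It satisfies Assumption~\ref{a-ess}, and its error is at most $P\{\mathrm{Bin}(N,1/K)<n\}$. Thus the simplified algorithm escapes Theorem~\ref{t-main} only when its effective sample size falls to that of rejection sampling.
\end{remark}

\section{Discussion}
The $N^{-1}$ term of \citet{shang} comes from the sampling step, and under our assumptions a change of estimator can improve only its constant. The weights that attain our bounds use $f$. They show that the bounds are exact for the stated classes, but we do not claim that they can be learned from the data. We also leave open whether Theorem~\ref{t-sh}(a) can be beaten by weights that are dependent across points, and what happens when $K$ grows with $N$.

\appendix
\section{Proofs of Theorems~\ref{t-main} and~\ref{t-batch}}\label{app-a}
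Constants $C$, and those implied by $O(\cdot)$, may depend on $f$, $g$, $K$ and anything else held fixed, but not on $N$. We begin with five lemmas.

Fix a bounded function $\psi\ge0$ and a level $L<\infty$. Put
\[
w_L=\min\{w,L\},\qquad D=g(\psi w_L)-Kg(\psi),\qquad\sigma^2=\Var\psi(Y).
\]
Except in Part~1 below, we take $\psi=(w_L-c)_+$. Since $(m-c)w=(m-c)m$ and $g(m)=K$, this choice gives
\begin{equation}\label{Llimit}
D\to s^2\quad\text{and}\quad\sigma^2\to s^2\qquad\text{as }L\to\infty,
\end{equation}
and we take $L$ large enough that $D,\sigma>0$. For a probability vector $\nu$ on the data, write $\nu(\varphi)=\sum_i\nu_i\varphi(X_i)$ and
\[
r(\nu)=N\sum_i\nu_i^2,\qquad
\kappa(\nu)=N\sum_i\nu_i^2\{\psi(X_i)-\nu(\psi)\},\qquad
d(\nu)=\sum_{\varphi\in\{\psi,\psi^2,\psi w_L\}}|\nu(\varphi)-g(\varphi)| .
\]

\begin{lemma}\label{l-key}
There are random variables $\zeta_N\ge0$, depending only on the data and tending to $0$ in probability, such that for all $\nu$,
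\[
\kappa(\nu)\ge D-C\{d(\nu)+(r(\nu)-K)_+\}-\zeta_N .
\]
\end{lemma}

\begin{proof}
Let $\zeta_N=|N^{-1}\sum_i(\psi w_L^2)(X_i)-E(\psi w_L^2)(X)|$. Multiply the inequality $N\nu_i^2\ge2\nu_iw_L(X_i)-w_L^2(X_i)/N$ by $\psi(X_i)$ and sum. Since $fw_L^2\le gw_L$,
\[
N\sum_i\nu_i^2\psi(X_i)\ge2\nu(\psi w_L)-g(\psi w_L)-\zeta_N .
\]
Now subtract $r(\nu)\nu(\psi)\le K\nu(\psi)+(r(\nu)-K)_+\|\psi\|_\infty$.
\end{proof}

Let $E_k$ denote expectation given everything before draw $k$, including the data and the current weights. Let $\nu_k$ be the conditional law of the index of that draw, $\alpha_k$ the mass that $\nu_k$ gives to the index actually drawn, and $\mu_k=\nu_k(\psi)$.

\begin{lemma}\label{l-urn}
Suppose a batch starts from $p$, and $\eta=(\ell'r(p)/N)^{1/2}\le1/2$. During its first $\ell'$ draws,
\[
\TV(\nu_k,p)\le\eta,\qquad r(\nu_k)\le\frac{r(p)}{(1-\eta)^2},\qquad
\alpha_k\le2\sqrt{r(p)/N},\qquad E_k\alpha_k\le4r(p)/N .
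\]
Moreover $E_k[\alpha_k\{\psi(Z_k)-\mu_k\}]=\kappa(\nu_k)/N$, and for consecutive draws among these,
\begin{equation}\label{step}
\mu_k-\mu_{k+1}=\alpha_k\{\psi(Z_k)-\mu_{k+1}\}=\alpha_k\{\psi(Z_k)-\mu_k\}+O(\alpha_k^2).
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, any $\ell'$ points have $p$-mass at most $\eta$. The vector $\nu_k$ is $p$ conditioned on avoiding at most $\ell'$ points, which gives the bounds. The formula for $\kappa(\nu_k)$ is its definition. Finally, $\nu_k$ is the mixture of $\nu_{k+1}$ and the point just drawn, with weights $1-\alpha_k$ and $\alpha_k$. This gives \eqref{step}.
\end{proof}

\begin{lemma}\label{l-cons}
Let $\ell=n\ge2$. If Assumption~\ref{a-ess} holds and $\Delta_N\to0$, then $p(\varphi)\to g(\varphi)$ in probability for every bounded $\varphi$.
\end{lemma}

\begin{proof}
We may assume $g(\varphi)=0$. We have $\TV(\nu_2,\nu_1)\le\alpha_1$ and $E\alpha_1=ER_N/N\to0$. Hence $E[p(\varphi)^2]=E[\varphi(Z_1)\varphi(Z_2)]+o(1)=O(\Delta_N)+o(1)$.
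\end{proof}

The next lemma is the classical representation by exponential clocks \citep{gordon,pitman}. Let $(X_i,\omega_i)$ be i.i.d.\ copies of $(X,\omega)$, with $0<E\omega<\infty$, and put $F(t)=1-Ee^{-t\omega}$. Give point $i$ an exponential clock $\tau_i$ of rate $\omega_i$. Set $V_i=F(\tau_i)$ if $\omega_i>0$, and otherwise draw $V_i$ uniformly from $(F(\infty),1)$. The $V_i$ are i.i.d.\ uniform on $(0,1)$, with order statistics $U_1<\dots<U_N$. Let $P_v$ be the law of $X_1$ given $V_1=v$, and let $Q_v=\int_0^1P_{xv}\,dx$ be its law given $V_1<v$.

\begin{lemma}\label{l-clock}
Step~2 can be realized so that, given $U_1,\dots,U_N$, the $Z_k$ are independent with laws $P_{U_k}$. Given $U_{n+1}$ alone, the shuffled subsample is i.i.d.\ with law $Q_{U_{n+1}}$. For $v=F(t)$,
\begin{equation}\label{Pv}
P_v(\varphi)=E[\varphi(X)\,\omega e^{-t\omega}]/F'(t).
\end{equation}
\end{lemma}

\begin{proof}
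By lack of memory, listing the points by increasing $V_i$ performs Step~2. The pairs $(X_i,V_i)$ are i.i.d., which gives both conditional laws. Formula \eqref{Pv} is Bayes' rule.
\end{proof}

The last lemma records two standard limit arguments.

\begin{lemma}\label{l-limit}
(a) Let $M$ be a sum of martingale differences bounded by a deterministic $o(1)$, and let $\langle M\rangle$ be the sum of their conditional variances. If $\sigma>0$ and $\eta_N\downarrow0$, then
\[
\limsup P\{M\le x+\eta_N,\ |\langle M\rangle-\sigma^2|\le\eta_N\}\le\Phi(x/\sigma).
\]
(b) Let $\theta\to\theta_*<\infty$ and $\ell=o(N)$. If $g(1+\delta_k)$ are p.d.f.s with
\begin{equation}\label{lan}
\sum_{k=1}^n\|\delta_k-b_k(m-K)/N\|_{L^2(g)}^2\to0,
\end{equation}
then the total variation distance between their product and $g^{\otimes n}$ tends to $2\Phi(s\theta_*/2)-1$.
\end{lemma}

\begin{proof}
(a) A martingale array that satisfies the conditional Lindeberg condition, and whose total conditional variance tends to $\sigma^2$, is asymptotically $\mathcal N(0,\sigma^2)$ \citep[Chapter~3]{hall}. Stop $M$ just before its accumulated conditional variance would exceed $\sigma^2+\eta_N$. Then append $N$ conditionally Gaussian increments of equal variance to reach that value, and apply this theorem. On the event in question nothing was stopped, and the appended part has conditional variance at most $2\eta_N$.

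(b) Put $v=s\theta_*$. The variables $x_k=b_k\{m(Y_k)-K\}/N$ satisfy $\sum x_k\Rightarrow vG$, and in probability $\sum x_k^2\to v^2$ and $\max|x_k|\to0$. By \eqref{lan}, the centered variables $\delta_k(Y_k)$ have the same three properties. Hence $\prod\{1+\delta_k(Y_k)\}\Rightarrow e^{vG-v^2/2}$, and the distance tends to $E(1-e^{vG-v^2/2})_+=2\Phi(v/2)-1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t-main} and~\ref{t-batch}]
By passing to subsequences, we may assume that $\theta$ converges in $[0,\infty]$ and that $\Delta_N$ converges. In Parts~1 and~2 we have $\ell=n$ and $e_N\to0$, so there we may assume $\Delta_N\to0$ and use Lemma~\ref{l-cons}. We also use that $E[R_N\mathbf 1_{\mathcal B}]\le KP(\mathcal B)+o(1)$ uniformly over events $\mathcal B$.

\proofpart{1}{The lower bound for fixed $n$.}
Let $h(z_1,\dots,z_n)=\operatorname{sign}\{\sum_kb_km(z_k)\}$, with $\operatorname{sign}0=0$. Reversing the order of the arguments changes the sign of $h$. Hence $Eh(Y_1,\dots,Y_n)=0$, and $Eh(Z)\le2\Delta_N$ for $Z=(Z_1,\dots,Z_n)$.

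Condition on the data and weights, and suppose $nR_N/N\le1/4$. A sequence of distinct indices $i_1,\dots,i_n$ is drawn with probability
\[
\prod_k\frac{p_{i_k}}{1-\sum_{j<k}p_{i_j}}
=\Bigl(\prod_kp_{i_k}\Bigr)\Bigl\{1+\sum_k(n-k)p_{i_k}+O\Bigl(\sum_kp_{i_k}^2\Bigr)\Bigr\}.
\]
Terms invariant under reversal contribute nothing to $E_1h(Z)$. So we may delete the $1$ and replace $n-k$ by $b_k$. We may then drop the requirement that the indices be distinct. This step and the remainder each cost at most $C\max_ip_i\sum_ip_i^2$. Therefore
\begin{equation}\label{fixedn}
E_1h(Z)=\sum_ip_i^2H_p(X_i)+O\{(R_N/N)^{3/2}\},
\end{equation}
where $H_\nu(x)=\sum_kb_kh_{k,\nu}(x)$, and $h_{k,\nu}(x)$ is the mean of $h$ when its $k$th argument is $x$ and the others are i.i.d.\ with law $\nu$. In particular $|E_1h(Z)|\le CR_N/N$. This last bound is trivial when $nR_N/N>1/4$.

The function $h$ is bounded and monotone in each $m(z_j)$. Replacing one argument at a time shows that $\|H_p-H_g\|_\infty$ is at most a constant times the Kolmogorov distance between the laws of $m$ under $p$ and $g$. This distance is $o_P(1)$, by Lemma~\ref{l-cons} applied to the indicators of $\{m<t\}$ and $\{m\le t\}$ at finitely many quantiles $t$.

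Next, $H_g=H\circ m$ for a bounded nondecreasing function $H$ on $[c,\infty)$, and $g(H_g)=0$. Take $\psi=H_g-H(c)$. Then $\psi\ge0$, $\psi$ vanishes where $w\le c$, and $H_g=\psi-g(\psi)$. By \eqref{fixedn} and Lemma~\ref{l-key},
\[
NE_1h(Z)=\kappa(p)+o_P(1)\ge D-o_P(1).
\]
Together with $NE_1h(Z)\ge-CR_N$, this gives $\liminf2N\Delta_N\ge D$. As $L\to\infty$, since $\psi w=\psi m$,
\[
D\to g(\psi m)-g(\psi)g(m)=g(H_gm)=\sum_kb_kE[h(Y_1,\dots,Y_n)m(Y_k)]=E\Bigl|\sum_kb_km(Y_k)\Bigr| .
\]

\proofpart{2}{The lower bound for $\ell=n\to\infty$ and $\theta\to0$.}
Define
\begin{equation}\label{stat}
a_k=b_k\Big/\Bigl(\sum_jb_j^2\Bigr)^{1/2},\qquad A_k=\sum_{j\le k}a_j,\qquad T=\sum_ka_k\psi(Z_k).
\end{equation}
Then $|a_k|\le C/\sqrt n$, $0\le A_k\le\sqrt n$, $A_n=0$ and $\sum_kA_k=\sum_ka_kb_k=N\theta$. Let $h(x)=\tanh(x/\gamma)$ for a fixed $\gamma>0$. By reversal, $h(T)$ has mean zero under $g^{\otimes n}$, so $Eh(T)\le2\Delta_N$.

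Choose $\eta_N\to0$ so slowly that the event $\{R_N\le K+\eta_N,\ d(p)\le\eta_N,\ \zeta_N\le\eta_N\}$ has probability tending to one. On this event, Lemmas~\ref{l-key} and~\ref{l-urn} give $\kappa(\nu_k)\ge D-o(1)$, uniformly in $k$ and in the draws. Proposition~\ref{p-hyb} below then gives
\[
E_1h(T)\ge\theta\{D\,Eh'(\sigma G)-o(1)\},
\]
because its $\Gamma_1$ tends to $Eh'(\sigma G)$ by Lindeberg's central limit theorem. Off this event, the same proposition gives $E_1h(T)\ge-C\theta R_N$. Hence $\liminf2\Delta_N/\theta\ge D\,Eh'(\sigma G)$.

As $\gamma\to0$, $Eh'(\sigma G)\to2/(\sigma\sqrt{2\pi})$. By \eqref{Llimit} we obtain $\liminf\Delta_N/\theta\ge s/\sqrt{2\pi}$, which is the limit of $e_N/\theta$.

\proofpart{3}{The lower bound for any $\ell$ when $\lim\theta>0$.}
Fix $0<\theta_0<\lim\theta$. Let $B=n/\ell$ and $\ell_0=\lfloor(12\theta_0^2N^2/B)^{1/3}\rfloor$. Then $\ell_0\to\infty$, $\ell_0\le CN^{2/3}$, and $\ell_0\le\ell$ for large $N$. Retain the first $\ell_0$ draws of each batch, and number them $k=1,\dots,n_0$, where $n_0=B\ell_0$. Define $b_k$ and \eqref{stat} with $(n_0,\ell_0)$ in place of $(n,\ell)$. Then $A_k=0$ at the end of each batch, and
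\[
|a_k|\le\frac C{\sqrt{n_0}},\qquad0\le A_k\le\frac{C\ell_0}{\sqrt{n_0}}\le\frac{CN}{n_0},\qquad\frac1N\sum_kA_k\to\theta_0 .
\]
Choose $\eta_N\to0$ with $P(R_N>K+\eta_N)\to0$. In analyzing the scheme, we stop all sums at the first batch with $r(p)>K+\eta_N$. This is decided before the batch starts, and with probability tending to one it changes nothing. Lemma~\ref{l-urn} applies to all earlier batches, with $\eta=o(1)$. In particular $E_k\alpha_k^2\le CN^{-3/2}$.

Let $M=\sum_ka_k\{\psi(Z_k)-\mu_k\}$. Summation by parts within each batch and \eqref{step} give
\[
T-M=\sum_kA_k(\mu_k-\mu_{k+1})=\sum_kA_k\alpha_k\{\psi(Z_k)-\mu_k\}+O\Bigl(\sum_kA_k\alpha_k^2\Bigr).
\]
The remainder has expectation $O(N^{-1/2})$. The main sum differs from $N^{-1}\sum_kA_k\kappa(\nu_k)$ by a martingale whose variance is at most $CN^{-3/2}\sum_kA_k^2\le C\ell_0^2N^{-3/2}\to0$. With $\bar d=n_0^{-1}\sum_kd(\nu_k)$, Lemma~\ref{l-key} therefore yields
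\begin{equation}\label{drift}
T\ge M+\theta_0D-C\bar d-o_P(1).
\end{equation}
Also $|\langle M\rangle-\sigma^2|\le C\bar d$, since $\sum a_k^2=1$ and $a_k^2\le C/n_0$.

The quantity $\bar d$ need not be small, but it can be estimated from the subsample. Let $\hat d$ be the average over batches of $d$ evaluated at the empirical law of the $\ell_0$ retained draws. Within a batch, all $\nu_k$ lie within $o(1)$ of the initial vector. For bounded $\varphi$, the batch average of $\varphi(Z_k)-\nu_k(\varphi)$ has second moment $O(1/\ell_0)$. Thus $\hat d=\bar d+o_P(1)$.

Consider the event $\mathcal A=\{\hat d\le\ell_0^{-1/4},\ T\le\theta_0D/2\}$, which depends only on the subsample. Under $g^{\otimes n}$ we have $E\hat d=O(\ell_0^{-1/2})$ and $T\Rightarrow\sigma G$, so the probability of $\mathcal A$ tends to $\Phi(\theta_0D/(2\sigma))$. Under the scheme there is a sequence $\eta_N'\downarrow0$ such that, outside an event of vanishing probability, $\mathcal A$ implies
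\[
M\le-\theta_0D/2+\eta_N',\qquad|\langle M\rangle-\sigma^2|\le\eta_N' .
\]
Lemma~\ref{l-limit}(a) gives $\limsup P(\mathcal A)\le\Phi(-\theta_0D/(2\sigma))$. Hence $\liminf\Delta_N\ge2\Phi(\theta_0D/(2\sigma))-1$. Let $L\to\infty$ and $\theta_0\uparrow\lim\theta$. This completes part (a) of both theorems.

\proofpart{4}{The weights \eqref{rc}.}
Here $\rho\to0$. Since $E\omega_1^j=g(m^{j-1}(1+\rho m)^j)$, each moment is bounded in $N$, $E\omega_1\to1$ and $E\omega_1^2\to K$. So $R_N\to K$ in probability. On the event $N^{-1}\sum\omega_i\ge1/2$ we have $R_N\le4N^{-1}\sum\omega_i^2$, which is bounded in $L^2$. The complement has probability $O(N^{-2})$ by a fourth-moment bound, and $R_N\le N$. Thus Assumption~\ref{a-ess} holds.

By \eqref{Pv}, $P_{F(t)}$ has density $(1+\rho m)e^{-tm(1+\rho m)}/F'(t)$ with respect to $g$. For $\rho,t\in[0,1]$,
\[
(1+\rho m)e^{-tm(1+\rho m)}=1+(\rho-t)m+O\{(\rho+t)^2(1+m)^5\}.
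\]
Integrating gives $F'(t)=1+(\rho-t)K+O\{(\rho+t)^2\}$. Hence, when $\rho+v$ is below a small constant, $F^{-1}(v)=v+O\{(\rho+v)^2\}$ and $P_v$ has p.d.f.\ $g(1+\delta_v)$ with
\begin{equation}\label{delta}
\|\delta_v-(\rho-v)(m-K)\|_{L^2(g)}\le C(\rho+v)^2 .
\end{equation}
Note that $\rho-k/N=b_k/N$.

If $\theta\to0$, Proposition~\ref{p-lin} below gives $\Delta_N=(2N)^{-1}E|\sum b_km(Y_k)|+O(\theta^{4/3})$. This is $(1+o(1))e_N$, by the central limit theorem in the case $n\to\infty$. If $0<\lim\theta<\infty$, then $n$ has order $N^{2/3}$, and
\[
\sum_{k\le n}(U_k-k/N)^2=O_P(n^2/N^2),\qquad n(\rho+U_n)^4=O_P(n^5/N^4).
\]
Both tend to zero, so the functions $\delta_{U_k}$ satisfy \eqref{lan} in probability. Lemmas~\ref{l-clock} and~\ref{l-limit}(b) and the convexity of total variation give $\limsup\Delta_N\le\lim e_N$. If $\theta\to\infty$, then $e_N\to1$ and the upper bound is trivial. This proves Theorem~\ref{t-main}(b).

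\proofpart{5}{A scheme with updates.}
Let $w$ be bounded, $n=o(N)$ and $\rho=(\ell+1)/(2N)$. We run the scheme in continuous time. An unselected point $i$ is drawn at rate $J_iu(t,X_i)$. Put $\Lambda(t,x)=\int_0^tu(t',x)\,dt'$. During a batch that starts at time $t^\circ$, set
\[
u(t,\cdot)=m(1+\rho m)\exp\Lambda(\min\{t^\circ,2n/N\},\cdot).
\]
The rates are constant within batches, so this is a scheme with batch length $\ell$, the waiting times being auxiliary randomness. Induction over the batches gives $\Lambda(t,\cdot)\le Ct$ for $t\le2n/N$. Hence $u=m\{1+O(n/N)\}$ at all times. Removing at most $n$ bounded weights changes their sum and their sum of squares by $o(N)$. So the argument of Part~4 verifies Assumption~\ref{a-ess} for all batches at once. It remains to treat $\theta_*<\infty$.

Given the data and the $J_i$, the density for drawing $i_1,\dots,i_k$ at times $t_1<\dots<t_k$ is
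\[
\prod_{j\le k}J_{i_j}u(t_j,X_{i_j})e^{-\Lambda(t_j,X_{i_j})}\prod_{i\notin\{i_1,\dots,i_k\}}e^{-J_i\Lambda(t_k,X_i)} .
\]
The functions $u$ and $\Lambda$ depend on the history only through the times, so this expression factorizes over the points. Integrating out the data shows that, after $k$ draws and for $t\le2n/N$, the times have conditional intensity
\[
(N-k)\,\frac{g(ue^{-\Lambda}/m)}{1-g((1-e^{-\Lambda})/m)}=N\{1+O(n/N)\}.
\]
By a time change, the gaps up to time $2n/N$ equal $\{1+O(n/N)\}/N$ times i.i.d.\ standard exponential variables. In particular $t_n\le2n/N$ with probability tending to one.

On that event, the factorization shows that given the times the $Z_k$ are independent. The p.d.f.\ of $Z_k$, written $g(1+\delta_k)$, is proportional to $g(1+\rho m)e^{-(t_k-t^\circ)u}$. Let draw $k$ be the $j$th of its batch, and let $\gamma_k$ be the sum of the first $j$ exponential variables of that batch. Since $b_k/N=\rho-j/N$,
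\[
\|\delta_k-b_k(m-K)/N\|_\infty\le C\Bigl\{\frac{|\gamma_k-j|}N+\frac nN\cdot\frac{\ell+\gamma_k}N\Bigr\}.
\]
The sum over $k$ of the squared right sides has expectation $O(n\ell/N^2+\theta^2n^2/N^2)=o(1)$. So \eqref{lan} holds in probability. Lemma~\ref{l-limit}(b), convexity and part (a) prove Theorem~\ref{t-batch}(b).
\end{proof}

It remains to prove the two propositions. The first adapts Lindeberg's replacement method.

\begin{proposition}\label{p-hyb}
In the notation of Part~2, $|E_1h(T)|\le C\theta R_N$. If $nR_N/N\le1/4$, then
\begin{equation}\label{hyb}
E_1h(T)=\frac1N\sum_kA_kE_1[\Gamma_k\kappa(\nu_k)]+O\bigl\{\theta R_N\bigl(n^{-1/2}+\sqrt{nR_N/N}\bigr)\bigr\}.
\end{equation}
Here $0\le\Gamma_k\le C$, $|E_1\Gamma_k-\Gamma_1|\le C\theta R_N$, and $\Gamma_1$ is the mean of $h'(\sum_ja_j\psi(Y_j'))$ for $Y_j'$ i.i.d.\ with law $p$.
\end{proposition}

\begin{proof}
The first claim is trivial if $nR_N/N>1/4$. Otherwise it follows from \eqref{hyb}, as $|\kappa(\nu_k)|\le CR_N$. So assume $nR_N/N\le1/4$, and condition on the data and weights.

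Let $S_k(\nu)=\sum_{j\le k}a_j\psi(Z_j)+\sum_{j>k}a_j\psi(Y_j')$, where the $Y_j'$ are i.i.d.\ with law $\nu$ given the first $k$ draws. Write $E'$ for expectation over such auxiliary variables only, and put $\Gamma_k=E'h'(S_{k-1}(\nu_k))$. This is known before draw $k$. Reversal gives $E'h(S_0(\nu_1))=0$. Also, $S_k(\nu_k)$ and $S_{k-1}(\nu_k)$ have the same law given the first $k-1$ draws. Hence
\begin{equation}\label{tele}
E_1h(T)=\sum_{k<n}E_1\bigl[E'h(S_k(\nu_{k+1}))-E'h(S_k(\nu_k))\bigr].
\end{equation}

Fix the first $k$ draws and let $S=S_k(\nu_{k+1})$. By the mixture identity in the proof of Lemma~\ref{l-urn}, $S_k(\nu_k)$ has the law of $S+\Xi$, where
\[
\Xi=\sum_{j>k}a_j\beta_j\{\psi(Z_k)-\psi(Y_j')\}
\]
and the $\beta_j$ are independent Bernoulli$(\alpha_k)$ variables. We have $E'|\Xi|\le C\sqrt n\,\alpha_k$ and $E'\Xi^2\le C(\alpha_k+n\alpha_k^2)$. Since $h'$ is Lipschitz, the covariance of $h'(S)$ and $\psi(Y_j')$ is $O(|a_j|)$. Taylor's formula and $\sum_{j>k}a_j=-A_k$ therefore give
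\[
E'h(S)-E'h(S+\Xi)=A_k\alpha_k\{\psi(Z_k)-\mu_{k+1}\}E'h'(S)+O(\alpha_k+n\alpha_k^2).
\]
Moreover $E'h'(S)=\Gamma_k+O(|a_k|+\sqrt n\,\alpha_k)$. By \eqref{step} and $A_k\le\sqrt n$, the right side equals
\[
A_k\Gamma_k\alpha_k\{\psi(Z_k)-\mu_k\}+O(\alpha_k+n\alpha_k^2).
\]
Insert this in \eqref{tele}. By Lemma~\ref{l-urn}, the main terms give the sum in \eqref{hyb}. The remainders total at most $C(nR_N/N)(1+n\sqrt{R_N/N})$, as required. Finally, the same coupling gives $|E_1\Gamma_{k+1}-E_1\Gamma_k|\le CE_1E'|\Xi|\le C\sqrt nR_N/N$, and we sum over $k$.
\end{proof}

\begin{proposition}\label{p-lin}
Let $\ell=n\ge2$ and $\theta\to0$. Use the weights \eqref{rc} with any $\rho\in[0,n/N]$. The law of $(Z_1,\dots,Z_n)$ is within $O(\theta^{4/3})$, in total variation norm, of the signed measure with density
\[
1+\sum_{k=1}^n(\rho-k/N)\{m(z_k)-K\}
\]
with respect to $g^{\otimes n}$.
\end{proposition}

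\begin{proof}
Let $\mathcal B=\{U_n\le\theta^{-1/3}n/N\}$. Since $EU_n^6\le(6n/N)^6$, we have $P(\mathcal B^c)\le C\theta^2$. On $\mathcal B$, \eqref{delta} gives $\sum_k\|\delta_{U_k}\|_{L^2(g)}^2\le C\theta^{4/3}$. The terms in the expansion of $\prod_k\{1+\delta_{U_k}(z_k)\}$ are orthogonal in $L^2(g^{\otimes n})$. So those of degree at least two have total norm $O(\theta^{4/3})$. Using \eqref{delta} again,
\[
\prod_k\{1+\delta_{U_k}(z_k)\}=1+\sum_k(\rho-U_k)\{m(z_k)-K\}+O(\theta^{4/3})\quad\text{in }L^2(g^{\otimes n}).
\]
Now average over the $U_k$, using Lemma~\ref{l-clock}. Extending the average of the linear term to $\mathcal B^c$ costs at most $C\sqrt n\,E[(\rho+U_n)\mathbf 1_{\mathcal B^c}]\le C\theta^2$. Replacing $EU_k=k/(N+1)$ by $k/N$ costs $O(\theta/N)=O(\theta^2)$.
\end{proof}

\section{Proof of Theorem~\ref{t-sh}}\label{app-b}
Put $\varepsilon=n/N$, $U=U_{n+1}$ and $\rho=EU=(n+1)/(N+1)$. The beta distribution of $U$ satisfies
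\begin{equation}\label{beta}
\Var U\sim(n+1)/N^2,\qquad E(U-\rho)^4\le Cn^2/N^4 .
\end{equation}
In this appendix $Z_1,\dots,Z_n$ denotes the shuffled subsample. By Lemma~\ref{l-clock} it is i.i.d.\ with law $Q_U$ given $U$.

\begin{proof}[Proof of Theorem~\ref{t-sh}]
In Parts~1 and~2 we normalize $E\omega=1$. By passing to a subsequence, we may assume there that $\Delta_N^{\sh}=O(\varepsilon^2)$.

\proofpart{1}{The fluctuations of $Q_U$.}
We have $1-tE\omega^2\le F'(t)\le1$. Differentiating \eqref{Pv} gives, for $v=F(t)$,
\begin{equation}\label{deriv}
\frac{d}{dv}P_v(\varphi)=-\frac{E[\{\varphi(X)-P_v(\varphi)\}\,\omega^2e^{-t\omega}]}{F'(t)^2}.
\end{equation}
So $v\mapsto P_v$, and hence $v\mapsto Q_v$, is $C$-Lipschitz in total variation on a fixed interval $(0,v_0]$. For $Q_v$ this extends to $(0,1)$, because $dQ_v/dv=(P_v-Q_v)/v$. The law of $Z_1$ is $EQ_U$. With \eqref{beta}, we get for all $\varphi$ with $\|\varphi\|_\infty\le1$,
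\begin{equation}\label{fluct}
|EQ_U(\varphi)-g(\varphi)|\le C\varepsilon^2,\qquad
\|Q_U(\varphi)-EQ_U(\varphi)\|_{L^4}\le C\varepsilon/\sqrt n .
\end{equation}
The Lipschitz bounds and the first inequality also show that $\TV(P_v,g)\to0$ uniformly for $v\le\sqrt\varepsilon$. For such $v$, the inequality $\omega^2\ge2\omega w_L(X)-w_L^2(X)$ gives, as in Lemma~\ref{l-key},
\[
E[\psi(X)\omega^2e^{-t\omega}]\ge g(\psi w_L)-o(1),\qquad
P_v(\psi)E[\omega^2e^{-t\omega}]\le Kg(\psi)+o(1).
\]
By \eqref{deriv}, $P_v(\psi)$ has derivative at most $-D+o(1)$ on $(0,\sqrt\varepsilon]$. Hence $Q_v(\psi)=\int_0^1P_{xv}(\psi)\,dx$ has derivative at most $-D/2+o(1)$ there.

Let $U'$ be an independent copy of $U$. Restrict $\frac12E\{Q_U(\psi)-Q_{U'}(\psi)\}^2$ to the event $U,U'\le\sqrt\varepsilon$, whose probability tends to one. By \eqref{beta},
\begin{equation}\label{varlow}
\Var Q_U(\psi)\ge(1-o(1))\,\frac{D^2(n+1)}{4N^2}.
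\end{equation}
The left side is the covariance of $\psi(Z_1)$ and $\psi(Z_2)$, which is at most $C\Delta_N^{\sh}$. This proves (a) for fixed $n$.

\proofpart{2}{The constant when $n\to\infty$.}
For a bounded real $\varphi$ with $g(\varphi)=0$, put $S_\varphi=n^{-1/2}\sum_k\varphi(Z_k)$ and $\xi_\varphi=\sqrt n\,Q_U(\varphi)$. We first show that
\begin{equation}\label{mean}
E\xi_\varphi=O(\varepsilon^2).
\end{equation}
Both $S_\varphi$ and $S_\varphi-\xi_\varphi$ converge in law to $\mathcal N(0,g(\varphi^2))$. For the first this holds because $\Delta_N^{\sh}\to0$, and for the second by the central limit theorem given $U$. Since $\|\xi_\varphi-E\xi_\varphi\|_{L^4}=O(\varepsilon)$, it follows that $E\xi_\varphi\to0$.

Fix a real $\lambda$. Let $\chi=g(e^{i\lambda\varphi/\sqrt n})$ and $\Theta=n\{Q_U(e^{i\lambda\varphi/\sqrt n})-\chi\}/\chi$. Then $\chi^n\to e^{-\lambda^2g(\varphi^2)/2}$, and
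\begin{equation}\label{cf}
Ee^{i\lambda S_\varphi}=\chi^nE(1+\Theta/n)^n,\qquad
\chi\Theta=i\lambda\xi_\varphi-\frac{\lambda^2}2(Q_U-g)(\varphi^2)+\frac{(Q_U-g)(\varphi_n)}{\sqrt n},
\end{equation}
where the functions $\varphi_n$ are uniformly bounded. By \eqref{fluct}, $\chi E\Theta=i\lambda E\xi_\varphi+O(\varepsilon^2)\to0$ and $\|\Theta-E\Theta\|_{L^4}=O(\varepsilon)$.

The disc $|1+z/n|\le1/|\chi|$ contains $0$ and all values of $\Theta$. On it, the first three derivatives of $(1+z/n)^n$ are bounded. Expanding about $E\Theta$ and using $\Delta_N^{\sh}=O(\varepsilon^2)$ gives
\[
(1+E\Theta/n)^n=E(1+\Theta/n)^n+O(\varepsilon^2)=1+O(\varepsilon^2).
\]
As $E\Theta\to0$, this forces $E\Theta=O(\varepsilon^2)$. Taking $\lambda=1$ proves \eqref{mean}.

Now let $\varphi=\psi-g(\psi)$. Applying \eqref{mean} to $\varphi^2-g(\varphi^2)$ shows that $E(Q_U-g)(\varphi^2)=o(\varepsilon^2)$. Expanding \eqref{cf} about $\Theta=0$ to second order then gives
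\[
Ee^{i\lambda S_\varphi}-\chi^n=e^{-\lambda^2\sigma^2/2}\Bigl(i\lambda E\xi_\varphi-\frac{\lambda^2}2\Var\xi_\varphi\Bigr)+o(\varepsilon^2).
\]
Take real parts. For every finite real combination $h$ of functions $\cos(\lambda x)$ with $|h|\le1$, we obtain
\[
2\Delta_N^{\sh}\ge\frac{\Var\xi_\varphi}2\,Eh''(\sigma G)+o(\varepsilon^2)
=\frac{\Var\xi_\varphi}{2\sigma^2}\,E[(G^2-1)h(\sigma G)]+o(\varepsilon^2).
\]
Such functions approximate $\operatorname{sign}(x^2-\sigma^2)$ almost everywhere: take Fej\'er means over longer and longer periods. So the last expectation can be made arbitrarily close to $E|G^2-1|=4/\sqrt{2\pi e}$. By \eqref{varlow}, $\Var\xi_\varphi\ge(1-o(1))D^2\varepsilon^2/4$. Letting $L\to\infty$ and using \eqref{Llimit} proves \eqref{shbound}.

\proofpart{3}{The upper bound.}
Rescale the weights to $\omega_i=J_iu(X_i)$, where $u=-\rho^{-1}\log(1-\rho m)=m\{1+O(\varepsilon)\}$. Then $E\omega\to1$ and $E\omega^2\to K$, so the weights belong to the class. Here $F(t)=g((1-e^{-tu})/m)$, and $Q_{F(t)}$ has density $(1-e^{-tu})/\{mF(t)\}$ with respect to $g$. In particular $F(\rho)=\rho$ and $Q_\rho=g$.

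This density is proportional to $(u/m)(1-e^{-tu})/(tu)$. The function $(1-e^{-x})/x=1-x/2+\cdots$ is smooth, and $u$ is bounded. So there is a constant $v_1>0$ such that, for $v>0$ with $|v-\rho|\le v_1$, $Q_v$ has p.d.f.\ $g(1+\delta_v)$ with
\[
\delta_v=(v-\rho)\dot\delta+O\{(v-\rho)^2\},\qquad
\dot\delta=-\tfrac12(m-K)+O(\varepsilon),\qquad g(\dot\delta)=0,
\]
where the remainders are uniform.

Let $\mathcal B=\{|U-\rho|\le v_1/\sqrt n\}$. By \eqref{beta}, $P(\mathcal B^c)\le C\varepsilon^4$. On $\mathcal B$, orthogonality gives, in $L^2(g^{\otimes n})$,
\[
\prod_k\{1+\delta_U(z_k)\}=1+\sum_k\delta_U(z_k)+\sum_{j<k}\delta_U(z_j)\delta_U(z_k)+O(n^{3/2}|U-\rho|^3).
\]
Average over $U$ on $\mathcal B$. By \eqref{beta} and the Cauchy--Schwarz inequality, $E[|U-\rho|^j\mathbf 1_{\mathcal B^c}]\le C(\sqrt n/N)^j\varepsilon^2$ for $j=1,2$. Since $E(U-\rho)=0$, the averaged linear term has norm $O(\varepsilon^3+\varepsilon^2/\sqrt n)$. The averaged quadratic term is $\Var U\sum_{j<k}\dot\delta(z_j)\dot\delta(z_k)+O(\varepsilon^3)$, and the averaged remainder is $O(\varepsilon^3)$. Hence
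\[
\Delta_N^{\sh}=\frac{n\Var U}2\,E\Bigl|\frac1n\sum_{j<k}\dot\delta(Y_j)\dot\delta(Y_k)\Bigr|+O\Bigl(\varepsilon^3+\frac{\varepsilon^2}{\sqrt n}\Bigr).
\]
The variable inside the absolute value is bounded in $L^2$, so $\Delta_N^{\sh}=O(\varepsilon^2)$. If $n\to\infty$, it converges in law to $s^2(G^2-1)/8$, and $n\Var U\sim\varepsilon^2$. Thus $\Delta_N^{\sh}\sim s^2\varepsilon^2/(4\sqrt{2\pi e})$.
\end{proof}

\end{document}
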